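# Counting Weighted Triangles with Incomplete Matrix-Vector Products: The Sharp Cost of Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh et al. estimate the triangle count $\operatorname{Tr}(\mathbf A^3)/6$ from matrix-vector products that return only a random fraction $\theta$ of their entries. We determine how many such products an optimal algorithm needs at high accuracy, including the leading constant, for every distribution of $\theta$. We assume real edge weights and exact arithmetic, and that the returned rows are uniform given their number and independent across products. For graphs with $N$ nodes and maximum degree $d\gg\log N$, the answer is $(1+o(1))\Lambda d$, where
$$\Lambda=\sup_{0<r\le1}\frac{r-r^2/2}{\mathbb E\min\{r,\theta\}}.$$
The lower bound holds for adaptive algorithms with error $o(d^{-1/2})\|\mathbf A^3\|_F$. The upper bound gives the exact count from one round of Gaussian probes. Decoding is a linear solve if the sparsity pattern is known, and an exhaustive search otherwise. In particular, losing half of every product costs nothing to leading order, and so does losing a uniformly distributed number of entries.

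**AMS classification:** 65F35; 65C05; 68Q17.

## 1 Introduction

The triangles of a network measure how tightly its nodes cluster. If $\mathbf A$ is the weighted adjacency matrix, then $\operatorname{Tr}(\mathbf A^3)/6$ is the sum, over all triangles, of the product of the three edge weights. Hutchinson's method [1, 2] estimates this quantity from products with $\mathbf A$. On a distributed machine, however, some processors are late, and each product arrives with entries missing.

Ghosh, Horesh, Kalantzis, Lu, Nowicki and Ubaru [3] obtain an unbiased estimator by chaining three incomplete products. They express its second moment through the probabilities $p_1$ and $p_2$ that one given row, or two given rows, are observed. With independently observed rows and $p=p_1$, this estimator can need order $p^{-3}\epsilon^{-2}$ products to reach root mean square error $\epsilon\|\mathbf A^3\|_F$ (Section 4). We ask how far any algorithm can improve on it.

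There is an elementary alternative at high accuracy. A row with $d$ nonzero entries is determined by about $d$ generic observations, so about $d/p$ products suffice. This reads each edge twice, and a count of unknowns leaves room for $d/(2p)$. But symmetry also makes observations redundant, because $\mathbf x^\top\mathbf A\mathbf y=\mathbf y^\top\mathbf A\mathbf x$. The constant $\Lambda$ describes exactly how these two effects balance.

Our contributions, all for real weights, exact arithmetic and the model of Assumption 1, are the following.

1. We prove that error $o(d^{-1/2})\|\mathbf A^3\|_F$ requires $(1-o(1))\Lambda d$ products as $d\to\infty$. The algorithm may be adaptive and may know the stragglers in advance. The same bound holds for a sufficiently small absolute error when all weights lie in $[1/2,3/2]$ (Proposition 2).
2. We prove that $(1+o(1))\Lambda d$ non-adaptive products determine the graph, and hence the count, when $d\gg\log N$. Processors may own many rows, provided each holds $o(d/\log N)$ neighbors of any node (Proposition 1).
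3. We deduce that the optimal number of products is $\Theta(\min\{d,\epsilon^{-2}\}/p)$ whenever this minimum exceeds a sufficiently large multiple of $\log N$ (Proposition 3). We also show that $p_1$ and $p_2$ do not determine the sharp constant.

Section 2 gives the model and the algorithm, Section 3 proves both bounds, Section 4 evaluates examples, and Section 5 concludes.

### 1.1 Related work

Incomplete products have been studied for trace estimation [4], linear systems [5] and power iteration [6]. Like [3], these papers analyze particular algorithms. The analysis in [5] assumes one row per worker and leaves blocks of rows for future study.

For complete products, Woodruff, Zhang and Zhang [7] prove tight lower bounds for trace estimation with Frobenius norm error. Sun et al. [8] treat triangle detection with probes of bounded precision. Our lower bound uses the method, found for example in [7, 9], of conditioning a random matrix on the answers received.

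Powell and Toint [10] used symmetry to reduce the cost of recovering sparse Hessians. Amsel et al. [11] and Musco and Ramesh [12] give bounds for known sparsity patterns that are tight up to constant and logarithmic factors, respectively. All three use complete products. We know of no earlier sharp threshold for incomplete ones.

For the complete graph, our recovery problem is an instance of the symmetric power matroid, which is dual to a rigidity matroid [13]. Differentiating a generic kernel element, as in Lemma 3, is an idea from rigidity theory [14]. Lemma 4 adapts the dimension count for matrix Schubert varieties [15]. Lemma 6 is a leave-one-out argument in the spirit of [16], and Lemma 7 is standard erasure coding (compare [17]).

### 1.2 Notations

We write $[N]=\{1,\dots,N\}$. The submatrix of $\mathbf B$ with rows $S$ and columns $S'$ is $\mathbf B[S,S']$, and $\mathbf B[S,:]$ keeps all columns. The matrix $\mathbf I_{\mathcal T}$ projects onto the coordinates in $\mathcal T$. A weighted graph is a real symmetric matrix with zero diagonal. For a graph $G$ on $[N]$, the space $\mathcal S_G$ consists of the symmetric matrices supported on its edges. The letter $C$ denotes absolute constants.

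## 2 Exact counting with incomplete matrix-vector products

The rows of $\mathbf A$ are partitioned among $P$ processors. A probe $\mathbf x\in\mathbb R^N$ returns a *mask* $\mathcal T\subseteq[N]$ and the vector $\mathbf I_{\mathcal T}\mathbf A\mathbf x$.

**Assumption 1.** For each product, $\theta\in\{0,1/P,\dots,1\}$ is drawn from a fixed law with mean $p>0$. A uniformly random set of $\theta P$ processors responds, and $\mathcal T$ is the set of their rows. The masks are independent of one another, of the input, and of the algorithm's random choices.

For $P=N$, this is the model of [5], and it satisfies the assumption of [3] with $p_1=p$.

Let $\mathcal G(d,b)$ be the class of weighted graphs in which every node has at most $d$ neighbors, at most $b$ of them on any one processor. Here $1\le b\le d$, and we assume that some member has a node of degree $d$; otherwise $d$ can be lowered. When $P=N$, the class $\mathcal G(d,1)$ contains all graphs of maximum degree at most $d$.

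**Remark 1.** Real weights are essential to the lower bound. In exact arithmetic, the probe $(1,2,4,\dots)$ reveals every observed row of a $0/1$ matrix, so $O(p^{-1}\log N)$ products recover an unweighted graph.

Define
$$\lambda(r)=\frac{r-r^2/2}{\mathbb E\min\{r,\theta\}},\qquad \Lambda=\sup_{0<r\le1}\lambda(r).$$

**Lemma 1.** *We have $\max\{1,1/(2p)\}\le\Lambda\le1/p$. For each $\eta\in(0,1)$, some $r\in[\eta,1]$ satisfies $\lambda(r)\ge(1-\eta/2)\Lambda$.*

*Proof.* The lower bounds follow by letting $r\to0$ and by taking $r=1$. The upper bound follows from $\min\{r,\theta\}\ge r\theta$. The ratio $r/\mathbb E\min\{r,\theta\}$ is nondecreasing, so $\lambda(r)\le\lambda(\eta)/(1-\eta/2)$ for $r\le\eta$. A maximizer of $\lambda$ on $[\eta,1]$ therefore has the stated property. ∎

The algorithm has two parameters, $q_1$ and $q_2$.

1. Submit $q_1+q_2$ independent standard Gaussian probes at once.
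2. Consider each graph $G$ for which the first $q_1$ incomplete products define an injective map on $\mathcal S_G$. List the matrix in $\mathcal S_G$ that matches these observations, if there is one.
3. Discard the listed matrices that disagree with the last $q_2$ products. If exactly one matrix remains, return the trace of its cube.

If the sparsity pattern is known, Step 2 is one linear solve and Step 3 is unnecessary. The same holds if we use a known pattern containing it, such as the complete graph, with the corresponding $d$ and $b$.

### 2.1 Correctness of the Decoding

**Lemma 2.** *Fix the masks, and let $\mathbf A\in\mathcal S_G$. Suppose that some choice of the first $q_1$ probes gives an injective map on $\mathcal S_G$, and that the last $q_2$ masks cover $[N]$. Then the algorithm recovers $\mathbf A$ almost surely.*

*Proof.* Some maximal minor of the observation map is a nonzero polynomial in the probes. It is almost surely nonzero at Gaussian probes, so $\mathbf A$ is listed. The list is finite and independent of the last $q_2$ probes. Any other listed matrix differs from $\mathbf A$ in some row, and a Gaussian probe observed at that row detects the difference almost surely. ∎

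## 3 Analysis of the algorithm

In Sections 3.1–3.3, $G$ is the support of a fixed member of $\mathcal G(d,b)$. Suppose that a nonzero matrix $\mathbf B\in\mathcal S_G$ is invisible to generic probes. As the probes move, $\mathbf B$ must move in many directions to remain invisible. We show that symmetry leaves it too few.

### 3.1 Technical Lemmata on Generic Kernels

For a list of masks $\mathcal M=(\mathcal T_1,\dots,\mathcal T_m)$ and probes $\mathbf X=(\mathbf x_1,\dots,\mathbf x_m)$, let
$$W(\mathcal M,\mathbf X)=\{\mathbf B\in\mathcal S_G:\ \mathbf I_{\mathcal T_t}\mathbf B\mathbf x_t=0\text{ for all }t\}.$$
By Cramer's rule, outside a proper algebraic set of $\mathbf X$ this kernel has a basis $\mathbf B_1(\mathbf X),\dots,\mathbf B_k(\mathbf X)$ of rational functions. Put $\mathbf B(\mathbf X,\mathbf c)=\sum_jc_j\mathbf B_j(\mathbf X)$. Each minor of this matrix is either identically zero or nonzero almost everywhere. Hence almost every $(\mathbf X,\mathbf c)$ has a neighborhood on which all submatrices have their generic ranks.

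Let $\rho_{\mathcal M}(S)$ be the generic rank of $\mathbf B(\mathbf X,\mathbf c)[S,:]$. Equivalently,
$$\rho_{\mathcal M}(S)=\max_{\mathbf B\in W(\mathcal M,\mathbf X)}\operatorname{rank}\mathbf B[S,:]\qquad\text{for almost every }\mathbf X.\tag{1}$$
By (1), reordering the masks leaves $\rho_{\mathcal M}$ unchanged, and enlarging a mask cannot increase it. Also, $\rho_{\mathcal M}([N])=0$ exactly when generic probes give an injective map.

For a fresh mask $\mathcal T$, define $\Phi(\mathcal M)=\mathbb E_{\mathcal T}\,\rho_{\mathcal M}(\mathcal T)$. Each row of a fixed row basis lies in $\mathcal T$ with probability $p$, and $\mathbb E|\mathcal T|=pN$. Therefore
$$p\,\rho_{\mathcal M}([N])\le\Phi(\mathcal M)\le pN.\tag{2}$$

**Lemma 3.** *For every $\mathcal M$, there are a matrix $\mathbf B\in\mathcal S_G$ and a subspace $\mathcal H\subseteq\mathcal S_G$ with the following properties.*

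*(i) $\operatorname{rank}\mathbf B[S,:]=\rho_{\mathcal M}(S)$ for all $S$.*

*(ii) $\dim\mathcal H\ge\sum_t\rho_{\mathcal M}(\mathcal T_t)$.*

*(iii) If $\mathbf u^\top\mathbf B[S,S']=0$ and $\mathbf B[S,S']\mathbf v=0$, then $\mathbf u^\top\mathbf H[S,S']\mathbf v=0$ for all $\mathbf H\in\mathcal H$.*

*Proof.* Fix $(\mathbf X,\mathbf c)$ with a neighborhood as above, and set $\mathbf B=\mathbf B(\mathbf X,\mathbf c)$. This gives (i). For $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_m)$, let $\mathbf H_{\mathbf Y}$ be the derivative of $\mathbf B(\mathbf X+s\mathbf Y,\mathbf c)$ at $s=0$. Let $\mathcal H$ be the image of the linear map $\mathbf Y\mapsto\mathbf H_{\mathbf Y}$.

Differentiating the kernel equations gives
$$\mathbf I_{\mathcal T_t}\mathbf H_{\mathbf Y}\mathbf x_t=-\mathbf I_{\mathcal T_t}\mathbf B\mathbf y_t,\qquad t=1,\dots,m.$$
As $\mathbf Y$ varies, the tuple of right-hand sides fills a space of dimension $\sum_t\operatorname{rank}\mathbf B[\mathcal T_t,:]$. The left-hand sides show that this space is a linear image of $\mathcal H$. This proves (ii).

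For (iii), the matrix $\mathbf M(s)=\mathbf B(\mathbf X+s\mathbf Y,\mathbf c)[S,S']$ has constant rank near $s=0$. Thus $\mathbf v$ extends to a smooth curve with $\mathbf M(s)\mathbf v(s)=0$. Differentiate at $0$ and multiply on the left by $\mathbf u^\top$. ∎

**Lemma 4.** *Take $\mathbf B$ and $\mathcal H$ from Lemma 3, and number the nodes in any order. Let $J$ be the set of rows of $\mathbf B$ that are not in the span of earlier rows. There is a permutation $\pi$ of $J$ such that*
$$\dim\mathcal H\le\sum_{i\in J}\#\{j:\ j\text{ is adjacent to }i\text{ in }G,\ j\ge\pi(i)\}.$$

*Proof.* For each $i$, choose $\mathbf u_i\in\mathbf e_i+\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{i-1})$ so that the first nonzero entry of $\mathbf u_i^\top\mathbf B$ occurs as late as possible. Call its position $\pi(i)$, with $\pi(i)=\infty$ for the zero vector. Then $\pi(i)$ is finite exactly when $i\in J$.

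The finite values are distinct. Indeed, if $k<i$ and $\pi(k)=\pi(i)<\infty$, subtracting a multiple of $\mathbf u_k$ from $\mathbf u_i$ would increase $\pi(i)$. The vectors $\mathbf u_i^\top\mathbf B$, $i\in J$, therefore form an echelon basis of the row space. So the first $j$ columns of $\mathbf B$ have rank $|\pi(J)\cap[j]|$. By symmetry, this equals the rank $|J\cap[j]|$ of the first $j$ rows. Hence $\pi(J)=J$.

Mark an edge $\{i,j\}$ if $j\ge\pi(i)$ or $i\ge\pi(j)$. It suffices to show that a matrix $\mathbf H\in\mathcal H$ that vanishes on the marked edges is zero. Otherwise, choose $H_{ij}\ne0$ with $i+j$ minimal. Then $\{i,j\}$ is an unmarked edge, so $j<\pi(i)$ and $i<\pi(j)$. Thus $\mathbf u_i$ and $\mathbf u_j$ are left and right null vectors of $\mathbf B[[i],[j]]$. Lemma 3(iii) gives $\mathbf u_i^\top\mathbf H\mathbf u_j=0$. By minimality this expression equals $H_{ij}$, a contradiction. ∎

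Choosing the order at random produces the constant $\Lambda$. Put
$$D=d+2+2\sqrt{db\ln N}.$$

**Lemma 5.** *Every list of masks satisfies $\sum_t\rho_{\mathcal M}(\mathcal T_t)\le\Lambda D\,\Phi(\mathcal M)$.*

*Proof.* Write $\rho=\rho_{\mathcal M}$ and $\Phi=\Phi(\mathcal M)$. Give the processors independent uniform labels in $[0,1]$, and let $\xi_i$ be the label of the owner of row $i$. Order the nodes by increasing label, breaking ties arbitrarily.

Let $F_i(\tau)$ count the neighbors $j$ of $i$ with $\xi_j\ge\tau$. Its mean is at most $d(1-\tau)$. It is a sum of independent terms, one per processor, whose squared ranges sum to at most $db$. Let $Z\ge0$ be the maximum of $F_i(\tau)-\mathbb EF_i(\tau)$ over all nodes $i$ and all $\tau\in\{0,1/d,\dots,(d-1)/d\}$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb EZ\le\sqrt{\tfrac12db\ln(Nd)}\le\sqrt{db\ln N}.$$
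By monotonicity, $F_i(\tau)\le d(1-\tau)+1+Z$ for all $i$ and all $\tau\in[0,1]$.

Apply Lemmata 3 and 4, and use that $\pi$ permutes $J$:
$$\sum_t\rho(\mathcal T_t)\le\sum_{i\in J}F_i(\xi_{\pi(i)})\le d\sum_{i\in J}(1-\xi_i)+(1+Z)\rho([N]).\tag{3}$$
The set $V_\tau=\{i:\xi_i\le\tau\}$ is an initial segment of the order, so $|J\cap V_\tau|=\rho(V_\tau)$. Consequently,
$$\sum_{i\in J}(1-\xi_i)=\int_0^1\rho(V_\tau)\,d\tau.$$

Let $h(k/P)$ be the mean rank of the rows of $k$ uniformly chosen processors, and interpolate linearly. Rank is monotone and submodular, so $h$ is nondecreasing and concave, with $h(0)=0$. The number of labels below $\tau$ is binomial with mean $\tau P$, so Jensen's inequality gives $\mathbb E\rho(V_\tau)\le h(\tau)$.

The function $h$ is a nonnegative combination of the functions $\min\{r,\cdot\}$ with $r\in\{1/P,\dots,1\}$. Each of them satisfies
$$\int_0^1\min\{r,\tau\}\,d\tau=r-\frac{r^2}2\le\Lambda\,\mathbb E\min\{r,\theta\}.$$
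Hence $\int_0^1h\le\Lambda\,\mathbb Eh(\theta)=\Lambda\Phi$. Finally, (2) and Lemma 1 give $\rho([N])\le\Phi/p\le2\Lambda\Phi$. Taking expectations over the labels in (3) completes the proof. ∎

### 3.2 Decoupling the Masks from the Kernel

If the masks were independent of $\rho_{\mathcal M}$, each term on the left of Lemma 5 would have mean $\Phi$, and more than $\Lambda D$ masks would force $\Phi=0$. They are not independent, since the masks define the kernel. We remove this dependence by replacing one mask with the complete mask $[N]$.

**Lemma 6.** *Let $\mathcal M_{m,a}$ consist of $m\ge1$ independent random masks and $a$ copies of $[N]$. Then*
$$\mathbb P\big[\rho_{\mathcal M_{m,a}}([N])>0\big]\le N(\Lambda D/m)^a.$$

*Proof.* Put $\varphi(m,a)=\mathbb E\Phi(\mathcal M_{m,a})$. Let $\mathcal M'$ be obtained from $\mathcal M=\mathcal M_{m,a}$ by replacing a random mask $\mathcal T_t$ with $[N]$. Then $\rho_{\mathcal M}\ge\rho_{\mathcal M'}$, and $\mathcal M'$ is independent of $\mathcal T_t$. Therefore
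$$\mathbb E\rho_{\mathcal M}(\mathcal T_t)\ge\mathbb E\rho_{\mathcal M'}(\mathcal T_t)=\varphi(m-1,a+1).$$
Summing over the $m$ random masks and applying Lemma 5 gives
$$m\,\varphi(m-1,a+1)\le\Lambda D\,\varphi(m,a).$$
Apply this recurrence $a$ times, starting from $\varphi(m+a,0)\le pN$. It yields $\varphi(m,a)\le pN(\Lambda D/m)^a$. By (2), the probability in the statement is at most $\varphi(m,a)/p$. ∎

The decay is geometric, so few complete products are needed. They can be simulated. For $\delta\in(0,1)$, put $\ell=\ln(3N/\delta)$.

**Lemma 7.** *Let $k\ge(2a+8\ell)/p$. With probability at least $1-\delta/3$, every row belongs to at least $a$ of $k$ random masks. On this event, for every $\mathbf Y\in\mathbb R^{N\times a}$, the probes $\mathbf Y(1,t,\dots,t^{a-1})^\top$, $t\in[k]$, determine $\mathbf A\mathbf Y$.*

*Proof.* By Chernoff's bound, a given row is observed fewer than $kp/2$ times with probability at most $e^{-kp/8}\le e^{-\ell}$. Take a union bound over the rows. Each row of $\mathbf A\mathbf Y$ is then the coefficient vector of a polynomial of degree less than $a$ that is known at $a$ points. ∎

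### 3.3 Sample Complexity

**Proposition 1.** *Under Assumption 1, there are $q_1,q_2$ with*
$$q_1+q_2\le\Lambda\big(d+C\sqrt{db\,\ell}+C\ell\big)$$
*for which the algorithm returns $\operatorname{Tr}(\mathbf A^3)$ exactly, with probability at least $1-\delta$, for each $\mathbf A\in\mathcal G(d,b)$.*

*Proof.* Set $\gamma=\min\{1,\sqrt{\ell/D}\}$ and
$$m=\lceil(1+\gamma)\Lambda D\rceil,\qquad a=\lceil2\ell/\gamma\rceil,\qquad k=\lceil(2a+8\ell)/p\rceil.$$
Take $q_1=m+k$ and $q_2=\lceil\ell/p\rceil$. Each of the following events fails with probability at most $\delta/3$.

- The first $m$ masks, together with $a$ complete masks, give an injective map on $\mathcal S_G$ for generic probes. This follows from Lemma 6, since $(1+\gamma)^{-a}\le e^{-\gamma a/2}\le e^{-\ell}$.
- The next $k$ masks contain each row at least $a$ times, by Lemma 7.
- The last $q_2$ masks cover $[N]$, since $(1-p)^{q_2}\le e^{-\ell}$.

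On the first two events, the probes of Lemma 7 simulate the $a$ complete products. So some choice of the first $q_1$ probes is injective on $\mathcal S_G$, and Lemma 2 applies.

For the count, use $1/p\le2\Lambda$, $\gamma D\le\sqrt{D\ell}$, $a\le2\ell+2\sqrt{D\ell}+1$, and $\sqrt{D\ell}\le C(\sqrt{db\,\ell}+\ell)$. ∎

### 3.4 A Matching Lower Bound

Fix $\eta\in(0,1)$ and put $\beta=\eta^2/16$. For $n\le d$, choose $n$ neighbors of a node of degree $d$ in some member of $\mathcal G(d,b)$, and call this set $[n]$. Every weighted graph supported on $[n]$ belongs to $\mathcal G(d,b)$. Let $\mathcal Z$ be the space of these matrices, with the Frobenius inner product. In Lemma 8 and the proof of Proposition 2, $o(1)$ tends to zero as $n\to\infty$, at a rate depending only on $\eta$.

**Lemma 8.** *Let $q\le(1-\eta)\Lambda n$. With probability $1-o(1)$ over $q$ masks, every choice of probes leaves a kernel $W\subseteq\mathcal Z$ of dimension at least $2\beta n^2$.*

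*Proof.* Take $r$ from Lemma 1, and set $s=r-r^2/2\ge\eta/2$. Let
$$n_t=|\mathcal T_t\cap[n]|,\qquad Y=\sum_t\min\{rn,n_t\}.$$
We claim that, for all masks and probes,
$$\dim W\ge sn^2-Y-n.\tag{4}$$
Let $a$ be the number of products with $n_t>rn$. If $a>n$, the right-hand side is negative. Otherwise, the symmetric $n\times n$ matrices that annihilate those $a$ probes form a space of dimension at least
$$\frac{(n-a)^2}{2}\ge(n-a)rn-\frac{r^2n^2}{2}.$$
The zero diagonal imposes at most $n$ more conditions, and the remaining products impose at most $Y-arn$. This proves (4).

Since $\mathbb E[n_t\mid\theta]=n\theta$, Jensen's inequality gives
$$\mathbb EY\le qn\,\mathbb E\min\{r,\theta\}\le\frac{1-\eta}{1-\eta/2}\,sn^2\le(1-\eta/2)sn^2.$$
Thus $sn^2-\mathbb EY\ge4\beta n^2$. The terms of $Y$ are independent and lie in $[0,n]$, so $\operatorname{Var}Y\le n\,\mathbb EY\le n^3$. Chebyshev's inequality and (4) finish the proof. ∎

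A large kernel does not by itself hide the triangle count, since a cubic can be constant on a large affine subspace. We therefore perturb a union of cliques. Near such a graph, $\operatorname{Tr}(\mathbf A^3)$ is strictly concave on a subspace of small codimension, which the kernel must meet.

**Proposition 2.** *For each $\eta\in(0,1)$, there are $c>0$ and $n_0$, depending only on $\eta$, with the following property. Under Assumption 1, consider a randomized adaptive algorithm that uses at most $q$ products and returns $\widehat L$. It may see all masks in advance.*

*(a) Let $\epsilon\ge0$, and suppose that $n=\min\{d,\lfloor c/\epsilon^2\rfloor\}\ge n_0$, with $n=d$ when $\epsilon=0$. If*
$$\mathbb P\big[|\widehat L-\operatorname{Tr}(\mathbf A^3)|\le\epsilon\|\mathbf A^3\|_F\big]\ge\tfrac12$$
*for every $\mathbf A\in\mathcal G(d,b)$, then $q>(1-\eta)\Lambda n$.*

*(b) Suppose that $d\ge n_0$. If $\mathbb P[|\widehat L-\operatorname{Tr}(\mathbf A^3)|\le c]\ge\frac12$ for every $\mathbf A\in\mathcal G(d,b)$ with edge weights in $[1/2,3/2]$, then $q>(1-\eta)\Lambda d$.*

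*Proof.* In (b), put $n=d$. Suppose that $q\le(1-\eta)\Lambda n$.

*The input.* For (a), partition $[n]$ into $\lfloor\beta n\rfloor$ parts of nearly equal size. For (b), use one part. Let $\mathbf A_0=\sum_K\mathbf 1_K\mathbf 1_K^\top-\mathbf I$ be the union of the cliques on the parts $K$. Take
$$\mathbf A=\mathbf A_0+\sigma\mathbf G,\qquad\sigma=\beta/\sqrt n,$$
where $\mathbf G$ is standard Gaussian in $\mathcal Z$.

*Conditioning.* Fix the algorithm's random choices, and fix masks that satisfy the conclusion of Lemma 8. Each observed entry reveals a linear functional of $\mathbf G$ that is determined by the earlier observations. By induction, given all observations, the projection of $\mathbf G$ onto the kernel $W$ is standard Gaussian in $W$. Define
$$W'=\{\mathbf B\in W:\ \mathbf B\mathbf 1_K=0\text{ for all }K\},\qquad \nu=\dim W'.$$
There are at most $\beta n^2$ new conditions, so $\nu\ge\beta n^2$.

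Condition also on the component $\mathbf G'$ of $\mathbf G$ orthogonal to $W'$. For an orthonormal basis $\mathbf E_1,\dots,\mathbf E_\nu$ of $W'$, we have $\mathbf G=\mathbf G'+\sum_kg_k\mathbf E_k$, where $\mathbf g$ is standard Gaussian. The output $\widehat L$ is now fixed, so
$$f(\mathbf g)=\operatorname{Tr}(\mathbf A^3)-\widehat L$$
is a polynomial of degree at most three. With probability $1-o(1)$, we have $\|\mathbf G'\|_F\le\|\mathbf G\|_F\le n$. Assume that the conditioned value satisfies $\|\mathbf G'\|_F\le n$.

*The remaining error.* Put $\mathbf Q=\sum_k\mathbf E_k^2$. Since $\mathbf E_k\mathbf 1_K=0$ for all $K$, we have $\operatorname{Tr}(\mathbf A_0\mathbf E_k^2)=-1$. Hence
$$\mathbb E\sum_k\partial_k^2f=6\sigma^2\operatorname{Tr}\big((\mathbf A_0+\sigma\mathbf G')\mathbf Q\big)=6\sigma^2\big(-\nu+\sigma\operatorname{Tr}(\mathbf G'\mathbf Q)\big).$$
The sum of the squares of an orthonormal basis of $\mathcal Z$ does not depend on the basis, and it equals $\frac{n-1}2\mathbf I$. Thus $0\preceq\mathbf Q\preceq\frac n2\mathbf I$, and
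$$\sigma|\operatorname{Tr}(\mathbf G'\mathbf Q)|\le\frac{\beta}{\sqrt n}\cdot n\cdot\frac{n^{3/2}}2\le\frac\nu2.$$
Gaussian integration by parts and the Cauchy–Schwarz inequality now give
$$3\sigma^2\nu\le\Big|\mathbb E\sum_k\partial_k^2f\Big|=\big|\mathbb E\big[f(\mathbf g)(\|\mathbf g\|^2-\nu)\big]\big|\le\sqrt{2\nu}\,\|f\|_{L^2}.$$
Therefore $\|f\|_{L^2}\ge2\sigma^2\sqrt\nu\ge2\beta^{5/2}$.

The Carbery–Wright inequality [18] states that a nonzero polynomial $f$ of degree at most three in independent standard Gaussians satisfies
$$\mathbb P\big[|f|\le t\|f\|_{L^2}\big]\le Ct^{1/3}\qquad(t>0),$$
where $C$ does not depend on the dimension. Choose $c_1=c_1(\eta)>0$ so that the conditional probability of $|f|\le c_1$ is at most $1/4$. Removing the conditioning gives
$$\mathbb P\big[|\widehat L-\operatorname{Tr}(\mathbf A^3)|\le c_1\big]\le\tfrac14+o(1).\tag{5}$$

*The two cases.* Let $c=\min\{c_1,(c_1\beta^3/27)^2\}$. In (a), the parts have size at most $2/\beta$ for large $n$. The standard Gaussian norm bound gives $\|\mathbf G\|_2\le3\sqrt n$ with probability $1-o(1)$. On this event $\|\mathbf A\|_2\le3/\beta$, so
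$$\epsilon\|\mathbf A^3\|_F\le27\beta^{-3}\epsilon\sqrt n\le c_1.$$
In (b), all edge weights lie in $[1/2,3/2]$ with probability $1-o(1)$, by a union bound. In both cases, the assumed guarantee makes the left-hand side of (5) at least $\frac12-o(1)$. This is a contradiction when $n_0$ is large enough. ∎

Let $q^*(\epsilon)$ be the least number of products with which some algorithm attains error $\epsilon\|\mathbf A^3\|_F$, with probability at least $3/4$, on every member of $\mathcal G(d,b)$.

**Proposition 3.** *Under Assumption 1, the following hold uniformly in the law of $\theta$ and the partition of the rows.*

*(a) If $b\log N=o(d)$ and $\epsilon^2d\to0$, then $q^*(\epsilon)=(1+o(1))\Lambda d$.*

*(b) If $\min\{d,\epsilon^{-2}\}\ge C\log N$ for a sufficiently large $C$, then $q^*(\epsilon)=\Theta(\min\{d,\epsilon^{-2}\}/p)$.*

*Proof.* Part (a) combines Propositions 1 and 2. The lower bound in (b) follows from Proposition 2 with $\eta=1/2$ and from Lemma 1.

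For the upper bound, $2d$ complete Vandermonde probes determine every row with at most $d$ nonzero entries. Alternatively, Hutchinson's estimator with $a=\lceil16/\epsilon^2\rceil$ Rademacher probes has variance at most $2\|\mathbf A^3\|_F^2/a$ [1]. It therefore fails with probability at most $1/8$. It uses two blocks of $a$ complete products, because $\mathbf x^\top\mathbf A^3\mathbf x=(\mathbf A\mathbf x)^\top\mathbf A(\mathbf A\mathbf x)$. Simulate the cheaper method by Lemma 7 with $\delta=1/8$. ∎

## 4 Examples

The constant $\Lambda$ can be evaluated in closed form, and we report no simulations. Complete products have $\Lambda=1$. In the regime of Proposition 3(a), stragglers are therefore free to leading order exactly when $\Lambda\to1$. The equality $\Lambda=1$ means that
$$\mathbb E\min\{r,\theta\}\ge r-\frac{r^2}{2}=\mathbb E\min\{r,U\}\qquad\text{for all }r\in(0,1],$$
where $U$ is uniform on $[0,1]$. In other words, $\theta$ dominates the uniform law in the sense of second-order stochastic dominance.

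The table compares $\Lambda$ with the factor $1/p$ of row-by-row recovery. Moments are given in the limit $P\to\infty$.

| Law of $\theta$ | $\mathbb E\theta$ | $\mathbb E\theta^2$ | $1/p$ | $\Lambda$ |
|---|---|---|---|---|
| Constant $p\ge1/2$ | $p$ | $p^2$ | $1/p$ | $1$ |
| Constant $p\le1/2$ | $p$ | $p^2$ | $1/p$ | $1/(2p)$ |
| Uniform on $\{1/P,\dots,1\}$ | $1/2$ | $1/3$ | $2$ | $1$ |
| $2/3$ with probability $3/4$, otherwise $0$ | $1/2$ | $1/3$ | $2$ | $4/3$ |
| $1$ with probability $p$, otherwise $0$ | $p$ | $p$ | $1/p$ | $1/p$ |

The first two rows show a transition at $p=1/2$. For the fractions $1$, $0.6$ and $0.2$ tested in [3], taken as constants, the optimal slowdowns are $1$, $1$ and $2.5$. When $P=N$, the third and fourth rows have the same limiting $p_1$ and $p_2$ but different thresholds.

Finally, consider the estimator of [3] when rows are observed independently with probability $p$. One sample is $\mathbf x^\top\mathbf R\mathbf x$, where $\mathbf x$ is Rademacher and
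$$\mathbf R=p^{-3}\,\mathbf I_{\mathcal T_3}\mathbf A\,\mathbf I_{\mathcal T_2}\mathbf A\,\mathbf I_{\mathcal T_1}\mathbf A.$$
Given the masks, its variance is $\sum_{i<j}(R_{ij}+R_{ji})^2$. For an unweighted graph, each walk of length three with distinct endpoints contributes at least $p^{-3}$ to the mean of this sum. A triangle has $18$ such walks and $\|\mathbf A^3\|_F^2=66$. On a union of disjoint triangles, the average of $n$ samples thus has variance at least $\frac3{11}p^{-3}\|\mathbf A^3\|_F^2/n$. In the range of Proposition 3(b), the optimal number of products for a fixed success probability grows only as $p^{-1}$.

## 5 Conclusion

For real-weighted graphs with $d\gg b\log N$, high-accuracy triangle counting takes $(1+o(1))\Lambda d$ incomplete products. One round of Gaussian probes attains this number. Neither adaptivity nor advance knowledge of the stragglers improves it to leading order.

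Three questions remain. First, we have not bounded the conditioning of the linear system, and our decoder takes exponential time when the sparsity pattern is unknown. A stable and efficient decoder at the threshold would be useful. Second, for networks with hubs, one would like to replace the maximum degree by the maximum average degree of a subgraph. Third, when $\epsilon^2d$ does not tend to zero, we have determined only the order of the complexity, and its leading constant is open.
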